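# Uniformly smooth McCormick relaxations and a sharp trade-off between smoothness and maximum gap

Claude

*Autonomous unpublished manuscript*

**Abstract** Differentiable variants of McCormick's relaxations are smooth on each box, but their Hessians can diverge as the box shrinks. This article determines how much smoothness can be retained uniformly when factorable functions with $\mathscr C^3$ intrinsic functions are relaxed one operation at a time, on boxes of small radius $w$. A parameter-free, inclusion-monotonic arithmetic is constructed whose relaxations are polynomials. Their Hessians are uniformly Lipschitz, in coordinates adapted to the shape of the box, and their maximum gap equals that of the classical relaxations up to $O(w^3)$. More generally, for $2<\tau\le3$, uniform Hölder smoothness of order $\sigma$ is compatible with an $O(w^\tau)$ increase in the maximum gap if and only if $\sigma+\tau\le6$. Uniformly bounded fourth derivatives force a larger second-order prefactor for some function. Among arithmetics that keep the classical prefactor and are uniformly smooth of order above two, the new one is the tightest at every point, up to $o(w^2)$. Finally, among bivariate saddle functions with a nonvanishing mixed derivative, only bilinear functions have such relaxations with asymptotically the maximum gaps of their envelopes.

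**Keywords** Nonconvex optimization · McCormick relaxations · Convergence prefactor · Inclusion monotonicity

**Mathematics Subject Classification** 90C26 · 65G40 · 26B25

## 1 Introduction

McCormick's method [7,8] builds convex and concave relaxations of a factorable function by applying one rule to each operation in its evaluation. On a box of radius $w$, the largest gap between the function and its relaxations is $O(w^2)$ [2,9]. The constant in this estimate matters: it governs the number of boxes that a branch-and-bound method retains near a minimizer, and a sufficiently small constant eliminates the cluster problem [12].

The classical relaxations are nonsmooth. Khan and Barton [5] modified the rules to obtain $\mathscr C^2$ relaxations that remain inclusion monotonic and second-order convergent, with Newton's method as one motivation. Khan, Watson and Barton [6] developed differentiable relaxations in the multivariate framework of Tsoukalas and Mitsos [11]. These results concern differentiability on each fixed box. Yet the performance of Newton's method depends on bounds for derivatives, and a branch-and-bound method visits boxes of all sizes. The following example makes precise a difficulty noted in [5, Section 5.1].

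*Example 1* On $[1,1+h]^2$, the $\mathscr C^2$ underestimator $\phi$ of $z_1z_2$ in [5, Definition 13] applies a smoothed version of $t\mapsto\max\{t,1\}$ to a function whose value at $(1,1)$ is at most $1$. The smoothed maximum equals $1$ for $t\le1$, so $\phi(1,1)=1$ and $\nabla\phi(1,1)=0$. Second-order convergence gives $\phi(1+t,1)\ge1+t-Ch^2$ for some $C>0$. For small $h$, set $t:=2Ch^2$. Taylor's theorem then shows that $\partial^2\phi/\partial z_1^2\ge1/(2Ch^2)$ somewhere in the box.

This article asks whether smoothness can be made uniform over all small boxes, and what this costs in the maximum gap. For $\mathscr C^3$ intrinsic functions, uniformly Lipschitz Hessians turn out to cost nothing at second order. They are obtained from rules that are quadratic polynomials in the propagated relaxations (Theorem 1). Uniformly Lipschitz third derivatives, on the other hand, cannot be obtained at no cost by any set of rules that treats affine operations in the usual way. Theorem 2 gives the exact trade-off between these two cases.

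The new relaxations can be weaker than the classical ones at individual points, and they use enlarged interval bounds. Theorems 3 and 4 show that both concessions are necessary. Theorem 5 addresses the uniform version of the question in [5, Section 6] about multivariate intrinsic functions.

Several ingredients are established. The underestimator used for a product is a scaled $\alpha$BB underestimator [1]. The univariate rule combines an $\alpha$BB term with a Taylor remainder, in the spirit of Taylor models [3]. The interval bounds resemble mean value forms, whose inclusion monotonicity was shown in [4]. The recursive gap estimates refine those of [2,9] by identifying the leading term exactly.

Observe that $\alpha$BB relaxations of a whole function, McCormick–Taylor models [3], and superposition relaxations [14] propagate more information than McCormick objects do. They have their own prefactors, and the impossibility result of Theorem 2 does not apply to them.

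Section 2 fixes definitions, and Section 3 constructs the rules. Section 4 presents the main results, and Section 5 discusses computation. The longer estimates are proved in Appendix A.

## 2 Background and preliminaries

### 2.1 McCormick objects and arithmetics

The compact box with center $c$ and radius vector $r\ge0$ is written $\langle c,r\rangle$. It is a *cube* if all $r_i$ are equal. Let $|r|:=\max_ir_i$, $t_+:=\max\{t,0\}$, and $t_-:=\max\{-t,0\}$. A *(proper) McCormick object* is a pair of boxes $(\boldsymbol x^{\rm B},\boldsymbol x^{\rm C})$ with $\boldsymbol x^{\rm C}\subset\boldsymbol x^{\rm B}$.

**Definition 1** (adapted from [5,10,13]) A *relaxation function* for a scalar function $g$ maps each object with $\boldsymbol x^{\rm B}$ in the domain of $g$ to a scalar object $(G^{\rm B},G^{\rm C})$, subject to three conditions.

- If both input boxes are $\{y\}$, then both output intervals are $\{g(y)\}$.
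- Shrinking the input boxes does not enlarge either output interval.
- $G^{\rm B}$ depends only on $\boldsymbol x^{\rm B}$. For fixed $\boldsymbol x^{\rm B}$, the lower endpoint of $G^{\rm C}$ is convex in the endpoints of $\boldsymbol x^{\rm C}$, and the upper endpoint is concave.

It follows that $g(\boldsymbol x^{\rm B})\subset G^{\rm B}$ and $g(\boldsymbol x^{\rm C})\subset G^{\rm C}$. The endpoints $\phi_{g,\boldsymbol x}(y)$ and $\psi_{g,\boldsymbol x}(y)$ of $G^{\rm C}(\boldsymbol x,\{y\})$ are a convex underestimator and a concave overestimator of $g$ on $\boldsymbol x$. Compositions of relaxation functions are relaxation functions wherever they are defined [5, Proposition 3].

An *operation* is an affine function, the product $y_1y_2$, or a *univariate intrinsic function* (UIF). Each UIF $u$ is assumed to be $\mathscr C^3$ on an open set, with a known bound $K(\boldsymbol x)\ge\max_{\boldsymbol x}|u'''|$ that does not increase when $\boldsymbol x$ shrinks. The square is one of the UIFs.

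A *factorable function* $f=v_M$ is specified by a list
$$v_j=z_j\quad(j\le n),\qquad v_j=g(v_J)\quad(n<j\le M),$$
where the operation $g$ and the tuple $J$ of earlier indices depend on $j$. A repeated index in $J$ counts as two separate arguments.

Throughout, $\boldsymbol q$ is a fixed box on which $f$ can be evaluated, $\boldsymbol x=\langle c,r\rangle\subset\boldsymbol q$, and $w:=|r|$. All $O(\cdot)$ and $o(\cdot)$ estimates refer to $w\to0$. They are uniform in $\boldsymbol x$ and $z\in\boldsymbol x$, but may depend on $f$, $\boldsymbol q$, and the rules used.

**Definition 2** An *arithmetic* assigns a relaxation function to each operation. For an affine operation, this function takes the exact image of each of the two boxes. It is required that, for each $f$ and $\boldsymbol q$, propagating $(\boldsymbol x,\{z\})$ through the list causes no domain violation when $w$ is sufficiently small.

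The object computed for $v_j$ is denoted $(B_j,C_j(z))$, and $C_M(z)=[\phi_{\boldsymbol x}(z),\psi_{\boldsymbol x}(z)]$.

The *classical arithmetic* [7,10] takes $G^{\rm B}$ to be the exact range of the operation. For a UIF, the lower endpoint of $G^{\rm C}$ is the minimum over $\boldsymbol x^{\rm C}$ of the convex envelope on $\boldsymbol x^{\rm B}$. For a product, it is the larger of the minima over $\boldsymbol x^{\rm C}$ of the two planes that form this envelope. Upper endpoints are symmetric, and the result is intersected with $G^{\rm B}$.

### 2.2 Gaps and uniform smoothness

Define the *maximum gaps*
$$E^-(\boldsymbol x):=\sup_{\boldsymbol x}(f-\phi_{\boldsymbol x}),\qquad E^+(\boldsymbol x):=\sup_{\boldsymbol x}(\psi_{\boldsymbol x}-f),$$
and let $E^\pm_{\rm cl}$ be their values in the classical arithmetic.

**Definition 3** An arithmetic is *lossless* if $E^\pm\le E^\pm_{\rm cl}+o(w^2)$ for every $f$ and $\boldsymbol q$. It has *excess of order $\tau$* if $E^\pm\le E^\pm_{\rm cl}+O(w^\tau)$ for every $f$ and $\boldsymbol q$.

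*Remark 1* Suppose that $f$ is convex on $\boldsymbol x$, as it is near a nondegenerate unconstrained minimizer. Then $E^-$ is the supremum over $\lambda$ of the bounding error $\min_{\boldsymbol x}(f+\lambda\cdot z)-\inf_{\boldsymbol x}(\phi_{\boldsymbol x}+\lambda\cdot z)$. Indeed, this error is at most $E^-$, and the choice $\lambda=-\nabla f(z^*)$ makes it at least the gap at $z^*$.

For a function $\phi$ on $\boldsymbol x$, set $\hat\phi(s):=\phi(c_1+r_1s_1,\dots,c_n+r_ns_n)$ for $s\in[-1,1]^n$.

**Definition 4** Let $\sigma>1$ and $k:=\lceil\sigma\rceil-1$. A family $\{\phi_{\boldsymbol x}\}$ is *uniformly smooth of order $\sigma$* if $\hat\phi_{\boldsymbol x}$ is $\mathscr C^k$, its derivatives of each order $l\in\{1,\dots,k\}$ are $O(w^l)$, and those of order $k$ are $(\sigma-k)$-Hölder with constant $O(w^\sigma)$. An arithmetic has this property if $\{\phi_{\boldsymbol x}\}$ and $\{\psi_{\boldsymbol x}\}$ do for every $f$ and $\boldsymbol q$.

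On boxes of bounded aspect ratio, this says that the ordinary derivatives and Hölder constants of $\phi_{\boldsymbol x}$ are bounded independently of the box. Order $3$ means uniformly Lipschitz Hessians. Each order implies all lower orders. Moreover, Taylor's theorem gives
$$\phi_{\boldsymbol x}=(\text{a polynomial of degree at most }k)+O(w^\sigma)\quad\text{on }\boldsymbol x.\tag{1}$$

## 3 Quadratic constructions

### 3.1 Relaxing products and univariate functions

In Sections 3.1 and 3.2, $\boldsymbol x=\langle c,r\rangle$ denotes a box of arguments of one operation $g$, and $h:=y-c$. The following definition supplies local gaps $\gamma^\pm$, models $p^\pm$, and slope bounds $L$.

**Definition 5** For the product, with $s_i:=h_i/r_i$, set
$$\gamma^\pm(\boldsymbol x,y):=\tfrac12r_1r_2(2-s_1^2-s_2^2),\qquad p^\pm_{\boldsymbol x}(y):=y_1y_2\pm\gamma^\pm(\boldsymbol x,y),$$
$$L(\boldsymbol x):=(|c_2|+2r_2,\ |c_1|+2r_1),$$
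where $\gamma^\pm:=0$ if $r_1r_2=0$. For a UIF $u$, with second-order Taylor polynomial $T_c$ at $c$, set
$$\gamma^\pm(\boldsymbol x,y):=\tfrac12u''(c)_\pm(r^2-h^2),\qquad p^\pm_{\boldsymbol x}(y):=T_c(y)\pm\gamma^\pm(\boldsymbol x,y)\pm\tfrac16K(\boldsymbol x)r^3,$$
$$L(\boldsymbol x):=|u'(c)|+|u''(c)|r+\tfrac12K(\boldsymbol x)r^2.$$
For an affine operation, set $\gamma^\pm:=0$, $p^\pm:=g$, and $L_i:=|\partial_ig|$.

On compact subsets of the domain of $g$, these definitions give
$$p^\pm_{\boldsymbol x}=g\pm\gamma^\pm(\boldsymbol x,\cdot)+O(|r|^3),\qquad 0\le L_i-|\partial_ig(c)|=O(|r|).\tag{2}$$

**Lemma 1** *On $\boldsymbol x$, the function $p^-_{\boldsymbol x}$ is convex, $p^+_{\boldsymbol x}$ is concave, and $|\partial_ip^\pm_{\boldsymbol x}|\le L_i(\boldsymbol x)$. If $y\in\boldsymbol x'\subset\boldsymbol x$, then $L(\boldsymbol x')\le L(\boldsymbol x)$ and*
$$p^-_{\boldsymbol x}(y)\le p^-_{\boldsymbol x'}(y)\le g(y)\le p^+_{\boldsymbol x'}(y)\le p^+_{\boldsymbol x}(y).$$

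*Proof* The two inner inequalities follow from the outer ones applied to the box $\{y\}$. The affine case is immediate.

For the product, the first sentence of the lemma is clear if $r_1r_2=0$. Otherwise it follows from
$$p^\pm_{\boldsymbol x}=c_1c_2+c_2h_1+c_1h_2\pm r_1r_2\bigl(1-\tfrac12(s_1\mp s_2)^2\bigr).$$
Let $a_i,b_i$ be the distances from $y_i$ to the endpoints of $\boldsymbol x_i$, and let $H(a,b):=2ab/(a+b)$ with $H(0,0):=0$. Then
$$\gamma^\pm=\tfrac12\bigl(r_2H(a_1,b_1)+r_1H(a_2,b_2)\bigr).\tag{3}$$
This is nondecreasing as the box grows. So are $r_i$ and $|c_i|+r_i$, and hence $L$.

For a UIF, the coefficient of $h^2$ is $\frac12u''(c)_+$ in $p^-$ and $-\frac12u''(c)_-$ in $p^+$, which proves the first sentence. For the second, replacing $K(\boldsymbol x')$ by $K:=K(\boldsymbol x)$ only weakens the models on $\boldsymbol x'$ and increases $L(\boldsymbol x')$. Now move linearly from $\boldsymbol x'$ to $\boldsymbol x$, with $y$ and $K$ fixed. Along this path $|\dot c|\le\dot r$, and $r^2-h^2$ is nondecreasing. All quantities are Lipschitz in the path parameter, and $\partial_cT_c(y)=\frac12u'''(c)h^2$. Thus, almost everywhere,
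$$\pm\dot p^\pm\ge-\tfrac12K\dot rh^2-\tfrac12K\dot r(r^2-h^2)+\tfrac12Kr^2\dot r=0,$$
$$\dot L\ge-|u''(c)|\dot r+\bigl(|u''(c)|\dot r-Kr\dot r\bigr)+Kr\dot r=0.\qquad\square$$

### 3.2 Lifting to McCormick objects

**Definition 6** Let $\tau\in[2,3]$ and $\varepsilon\in(0,1]$, or let $(\tau,\varepsilon)=(3,0)$. For $\langle m,e\rangle\subset\boldsymbol x$, set
$$R(\boldsymbol x,\langle m,e\rangle):=\bigl[\,p^-_{\boldsymbol x}(m)-L(\boldsymbol x)\cdot e,\ \ p^+_{\boldsymbol x}(m)+L(\boldsymbol x)\cdot e\,\bigr].$$
In the *quadratic arithmetic* $\mathscr Q_{\tau,\varepsilon}$, each nonaffine operation maps $(\boldsymbol x,\boldsymbol y)$ to
$$\bigl(R(\boldsymbol x,\boldsymbol x)+\langle0,\varepsilon|r|^{\tau-1}\rangle,\ \ R(\boldsymbol x,\boldsymbol y)\bigr).$$
Write $\mathscr Q:=\mathscr Q_{3,0}$.

For example, in $\mathscr Q$ the product of $(\langle c_1,r_1\rangle,\langle m_1,e_1\rangle)$ and $(\langle c_2,r_2\rangle,\langle m_2,e_2\rangle)$ is
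$$\Bigl(\bigl\langle c_1c_2,\ |c_2|r_1+|c_1|r_2+5r_1r_2\bigr\rangle,\ \bigl\langle m_1m_2,\ \gamma^+(\boldsymbol x,m)+L\cdot e\bigr\rangle\Bigr).$$

**Lemma 2** *The rules of Definition 6 are relaxation functions. On the same input, the output of each classical rule is contained in the output of the corresponding rule of $\mathscr Q$.*

*Proof* Suppose that $(\boldsymbol x',\langle m',e'\rangle)\subset(\boldsymbol x,\langle m,e\rangle)$. Then $|m_i-m_i'|\le e_i-e_i'$, so Lemma 1 gives
$$p^-_{\boldsymbol x'}(m')-L(\boldsymbol x')\cdot e'\ge p^-_{\boldsymbol x}(m')-L(\boldsymbol x)\cdot e'\ge p^-_{\boldsymbol x}(m)-L(\boldsymbol x)\cdot e.$$
The upper endpoint is symmetric. Hence $R$ is monotonic under inclusion. In particular, $R(\boldsymbol x,\boldsymbol y)\subset R(\boldsymbol x,\boldsymbol x)$, so the output is proper. The remaining conditions of Definition 1 follow from Lemma 1 and the formulas.

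Next, $g(\boldsymbol x)\subset R(\boldsymbol x,\boldsymbol x)$, and the convex envelope of $g$ dominates $p^-_{\boldsymbol x}$. For a UIF, the classical lower endpoint is therefore at least $\min_{\langle m,e\rangle}p^-_{\boldsymbol x}\ge p^-_{\boldsymbol x}(m)-L\cdot e$. For a product, both planes have slopes bounded by $L$. The classical lower endpoint is thus at least the envelope at $m$ minus $L\cdot e$. Upper endpoints are analogous. $\square$

### 3.3 The leading term of the gap

Return to a factorable function on $\boldsymbol x=\langle c,r\rangle$. For $v_j=g(v_J)$ and $i\in J$, let $g_i$ denote the corresponding partial derivative of $g$ at $v_J(c)$. Define first-order radii and linearizations by
$$\varrho_j:=r_j\ \ (j\le n),\qquad\varrho_j:=\sum_{i\in J}|g_i|\varrho_i\ \ (j>n),\qquad\ell_j(z):=v_j(c)+\nabla v_j(c)\cdot(z-c).$$
By the chain rule, $\ell_j(z)\in B_j^\circ:=\langle v_j(c),\varrho_j\rangle$. Set $\Gamma_j^\pm:=0$ for $j\le n$, and otherwise
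$$\Gamma_j^\pm(z):=\gamma^\pm(B_J^\circ,\ell_J(z))+\sum_{i\in J}\bigl[(g_i)_+\Gamma_i^\pm(z)+(g_i)_-\Gamma_i^\mp(z)\bigr].\tag{4}$$
Write $\Gamma^\pm:=\Gamma^\pm_M$. Each local gap is largest at the center of its box, so
$$0\le\Gamma_j^\pm(z)\le\Gamma_j^\pm(c)=O(w^2).\tag{5}$$

## 4 Main results

The first result shows that the classical maximum gap is the right benchmark.

**Proposition 1** *The classical gaps satisfy $E^\pm_{\rm cl}=\Gamma^\pm(c)+O(w^3)$. Every arithmetic satisfies $E^\pm\ge E^\pm_{\rm cl}-O(w^3)$.*

*Proof* By Lemma 6(i) in Appendix A, every arithmetic has $E^\pm\ge\Gamma^\pm(c)-O(w^3)$. By Lemma 2 and induction, each classical object is contained in the corresponding object of $\mathscr Q$. Lemma 4 and (5) then give $E^\pm_{\rm cl}\le\Gamma^\pm(c)+O(w^3)$. $\square$

**Theorem 1** *Each $\mathscr Q_{\tau,\varepsilon}$ is an arithmetic whose relaxations are polynomials in $z$. Its gaps satisfy*
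$$E^\pm=E^\pm_{\rm cl}+O(\varepsilon w^\tau+w^3),$$
*with a constant independent of $\varepsilon$. For fixed $\varepsilon$ and $k\ge1$, the derivatives of order $k$ of $\hat\phi_{\boldsymbol x}$ and $\hat\psi_{\boldsymbol x}$ are $O(w^{a_k})$, where*
$$a_k:=\min\{k,\ 3+(3-\tau)(k-3)\}.$$
*In particular, $\mathscr Q$ has excess of order $3$ and uniformly Lipschitz Hessians, and $\mathscr Q_{2,\varepsilon}$ is uniformly smooth of every order.*

*Proof* Combine Lemmata 2, 4 and 7 with (5) and Proposition 1. $\square$

The following theorem shows that these exponents cannot be improved, whatever rules are used.

**Theorem 2** *Let $\sigma>1$ and $2<\tau\le3$. There is an arithmetic that is uniformly smooth of order $\sigma$ and has excess of order $\tau$ if and only if*
$$\sigma+\tau\le6.$$
*No lossless arithmetic is uniformly smooth of order $4$. Both impossibility statements hold even if the smoothness and gap estimates are required only on cubes.*

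*Proof* Since $a_4=6-\tau$, Theorem 1 shows that $\mathscr Q_{\tau,1}$ is uniformly smooth of order $6-\tau$ and has excess of order $\tau$.

Conversely, suppose that $\sigma+\tau>6$. Replacing $\sigma$ by $\min\{\sigma,4\}$ preserves this inequality, so assume $3<\sigma\le4$. By Proposition 1, Lemma 8 applies with $\omega(w)=Cw^\tau$. Together with (1), it gives $w^{6-\tau}=O(w^\sigma)$, a contradiction.

For a lossless arithmetic, Lemma 8 applies with some $\omega(w)=o(w^2)$. Smoothness of order $4$ would give $w^6/\omega(w)=O(w^4)$, again a contradiction. $\square$

Equality of maximum gaps leaves room for differences at individual points. In this respect $\mathscr Q$ is also optimal.

**Theorem 3** *Consider a lossless arithmetic that is uniformly smooth of some order $\sigma>2$. For every factorable function, its relaxations satisfy*
$$\phi_{\boldsymbol x}\le\phi^{\mathscr Q}_{\boldsymbol x}+o(w^2),\qquad\psi_{\boldsymbol x}\ge\psi^{\mathscr Q}_{\boldsymbol x}-o(w^2)\qquad\text{uniformly on }\boldsymbol x.$$

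*Proof* Compare Lemma 6(ii) with Lemma 4. $\square$

### 4.1 Natural interval bounds

The rules of [5] keep each relaxation within the natural interval bounds, and their $\mathscr C^2$ version flattens the underestimator of the square at zero. The next result explains why $\mathscr Q$ gives up these bounds.

**Theorem 4** *Suppose that an arithmetic assigns the lower bound $0$ to the square on every interval containing $0$. If it is uniformly smooth of some order $\sigma>2$, then it is not lossless.*

*Proof* Assume that $\sigma\le3$, and consider $f(z):=(z+z^2)^2$ on $\langle0,w\rangle$. The concave overestimator of the inner square is at least $w^2$. Hence the C-interval of $z+z^2$ contains $[z+z^2,z+w^2]$, which contains $0$ for $-w^2\le z\le0$. For these $z$, validity gives $\phi_{\boldsymbol x}(z)\le0$, and properness gives $\phi_{\boldsymbol x}(z)\ge0$.

The second-order Taylor polynomial of $\phi_{\boldsymbol x}$ at $0$ therefore vanishes, and $\phi_{\boldsymbol x}=O(w^\sigma)$. Thus $E^-\ge w^2-O(w^\sigma)$. However, $\Gamma^-(0)=0$, so $E^-_{\rm cl}=O(w^3)$. $\square$

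### 4.2 Multivariate intrinsic functions

The framework of [11] allows a multivariate function to be relaxed directly through its envelopes. It is natural to hope that other saddle functions can then be treated as the product was in Section 3.1. The next theorem rules this out.

**Theorem 5** *Let $g$ be $\mathscr C^2$ on a connected open set $U\subset\mathbb R^2$, with $\det\nabla^2g<0$ and $\partial_1\partial_2g\ne0$ throughout. The following are equivalent.*

1. *On the sufficiently narrow subboxes of each box in $U$, $g$ has convex underestimators and concave overestimators that are inclusion monotonic, are uniformly smooth of some order $\sigma>2$, and have maximum gaps within $o(w^2)$ of those of the envelopes of $g$.*
2. *$g$ is a multiple of $y_1y_2$ plus an affine function.*

In particular, the first property fails for division.

*Proof* The models $p^\pm$ of the product have the same maximum gap $r_1r_2$ as its envelopes, so the second property implies the first. For the converse, it suffices to show that $\partial_1^2g=\partial_2^2g=0$ on $U$.

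Suppose otherwise. After negating $g$ or exchanging the variables if necessary, $\partial_1^2g>0$ at some point. Translate this point to the origin, rescale the coordinates by nonzero factors, and subtract an affine function, so that
$$g=P+o(|y|^2),\qquad P(y):=(y_1+y_2)^2-\beta y_2^2,\qquad\beta>0.$$
Let $Y_\rho:=[-\rho,\rho]\times[-1,1]$, and let $E_\rho$ be the maximum gap of the convex envelope of $P$ on $Y_\rho$. The convex underestimator $(y_1+y_2)^2-\beta$ shows that $E_2\le\beta$. Moreover, $E_\rho\to(\beta-1)_+<\beta$ as $\rho\to0$. Fix $\delta\in(0,2)$ with $E_\delta<\beta$.

For $\rho\in\{\delta,2\}$, consider the functions $y\mapsto t^{-2}(g-\phi_{tY_\rho})(ty)$ on $Y_\rho$, as $t\to0$. They are bounded. By (1), they are within $o(1)$ of polynomials of degree at most two. Along a common sequence, they therefore converge uniformly to such polynomials $G_\rho$. Here $P-G_\rho$ is convex, $0\le G_\rho\le E_\rho$ on $Y_\rho$, and $G_\delta\le G_2$ on $Y_\delta$.

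For $|x|\le1$, convexity of $P-G_2$ gives
$$\beta\ge G_2(x,0)\ge\beta+\tfrac12\bigl(G_2(x-1,1)+G_2(x+1,-1)\bigr).$$
Thus the polynomial $G_2$ vanishes on both lines $y_2=\pm1$, and so does $G_\delta$. Hence $G_\delta=\lambda(1-y_2^2)$ for some $\lambda$. Convexity of $P-G_\delta$ requires $\lambda\ge\beta$, whereas $\lambda=G_\delta(0)\le E_\delta<\beta$. $\square$

## 5 Computation and examples

### 5.1 Complexity and a Newton step

Each nonaffine rule of $\mathscr Q$ uses a fixed number of arithmetic operations, together with values of $u,u',u''$ and $K$ for a UIF. The polynomial $\phi_{\boldsymbol x}$ is evaluated through the list and need not be expanded. Once the box is fixed, its evaluation has no branches, and standard automatic differentiation applies.

Uniform smoothness allows one constrained Newton step to solve the lower bounding problem to third order.

**Corollary 1** *In $\mathscr Q$, let $z^*$ minimize over $\boldsymbol x$ the second-order Taylor polynomial $T$ of $\phi_{\boldsymbol x}$ at $c$. Then*
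$$\phi_{\boldsymbol x}(z^*)+\min_{z\in\boldsymbol x}\nabla\phi_{\boldsymbol x}(z^*)\cdot(z-z^*)$$
*is a lower bound on $\min_{\boldsymbol x}\phi_{\boldsymbol x}$, with error $O(w^3)$.*

*Proof* Validity follows from convexity. For $z\in\boldsymbol x$, optimality gives $\nabla T(z^*)\cdot(z-z^*)\ge0$. Theorem 1 gives $\nabla\hat\phi_{\boldsymbol x}-\nabla\hat T=O(w^3)$. The displayed bound is therefore at least $\phi_{\boldsymbol x}(z^*)-O(w^3)$. $\square$

### 5.2 Examples

*Example 2* Consider $f(z)=z_2(z_1^2-1)$, as in [5, Example 3]. On a cube with center $c$, (4) gives
$$E^-=\bigl(2|c_1|+(c_2)_-\bigr)w^2+O(w^3)$$
for both the classical arithmetic and $\mathscr Q$.

*Example 3* The convex envelope of $y_1y_2$ exceeds $p^-_{\boldsymbol x}$ by
$$r_1r_2\bigl(|s_1+s_2|-\tfrac12(s_1+s_2)^2\bigr).$$
This difference reaches $r_1r_2/2$, although the two maximum gaps coincide. By Theorem 3, no lossless arithmetic that is uniformly smooth of order above two does better, up to $o(w^2)$.

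*Example 4* The guarantees above concern narrow boxes. On $[-4,4]$, $\mathscr Q$ bounds $z^2$ by $[-32,48]$, and such overestimation may cause a domain violation in a later operation. On wide boxes, existing rules may therefore be preferable. The natural interval lower bound for $f$ can always be used alongside the bound from $\phi_{\boldsymbol x}$.

## 6 Conclusions

For $\mathscr C^3$ intrinsic functions, McCormick's relaxations have a polynomial counterpart with uniformly Lipschitz Hessians and the same maximum gap up to $O(w^3)$. Additional uniform smoothness must be paid for in the order of this remainder, according to $\sigma+\tau\le6$. The results are asymptotic, and no computational comparison has been made. It remains open how best to combine these rules with envelope-based rules on wide boxes, and what the optimal constant-factor loss is for operations such as division.

## A Intermediate results

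### A.1 Establishing the gap estimates

Let $I_j:=\boldsymbol x_j$ for $j\le n$, and $I_j:=g(I_J)$ otherwise. By induction, $v_j(\boldsymbol x)\subset I_j\subset B_j$ in every arithmetic. On $I_J$, each operation differs from its linearization at $v_J(c)$ by $O(w^2)$. Hence the endpoints of $I_j$ are within $O(w^2)$ of those of $B_j^\circ$.

**Lemma 3** *Let $\eta=O(w)$. If the endpoints of $\boldsymbol x'$ are within $O(\eta)$ of those of $B_J^\circ$, and $y\in\boldsymbol x'$ is within $O(\eta)$ of $\ell_J(z)$, then*
$$\gamma^\pm(\boldsymbol x',y)=\gamma^\pm(B_J^\circ,\ell_J(z))+O(w\eta).$$

*Proof* The distances $a,b$ to the endpoints are $O(w)$, and change by $O(\eta)$. For a product, use (3), noting that $H$ is 2-Lipschitz in each argument. For a UIF, $\gamma^\pm$ is $ab/2$ times a Lipschitz function of the center. $\square$

**Lemma 4** *Set $\eta:=\varepsilon w^{\tau-1}+w^2$. For small $w$, $\mathscr Q_{\tau,\varepsilon}$ has no domain violations. The endpoints of $B_j$ are within $O(\eta)$ of those of $B_j^\circ$, and the endpoints of $C_j(z)$ are*
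$$v_j(z)\pm\Gamma_j^\pm(z)+O(w\eta).$$
*The constants are independent of $\varepsilon$.*

*Proof* The claims are exact for $j\le n$. Suppose that they hold for the arguments of $v_j=g(v_J)$. Then $B_J$ contains $v_J(c)$ and has radius $O(w)$, so it lies in a fixed compact subset of the domain of $g$. By (2), $L_i=|g_i|+O(w)$, and the radius of $B_j$ is at most $\varrho_j+O(\eta)$. Since $B_j\supset I_j$, the claim about $B_j$ follows.

Write $C_J(z)=\langle m,e\rangle$. Both $e$ and $m-v_J(z)$ are $O(w^2)$, and hence so is $m-\ell_J(z)$. By (2), Taylor's theorem and Lemma 3, the lower endpoint of $C_j(z)$ is
$$v_j(z)-\gamma^-(B_J^\circ,\ell_J(z))+\sum_{i\in J}\bigl[g_i(m_i-v_i(z))-|g_i|e_i\bigr]+O(w\eta).$$
By induction, the $i$th summand is $-(g_i)_+\Gamma_i^-(z)-(g_i)_-\Gamma_i^+(z)+O(w\eta)$. Comparison with (4) proves the claim. The upper endpoint is symmetric. $\square$

**Lemma 5** *Consider a lossless arithmetic that is uniformly smooth of order $\sigma>2$. Its relaxations of $g(y)=y_1y_2$ satisfy $\phi_{g,\boldsymbol x}\le p^-_{\boldsymbol x}+o(w^2)$ and $\psi_{g,\boldsymbol x}\ge p^+_{\boldsymbol x}-o(w^2)$.*

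*Proof* Suppose that the first estimate fails by $\delta w^2$, for a fixed $\delta>0$, along a sequence of boxes with $w\to0$. Since $\phi_{g,\boldsymbol x}-p^-_{\boldsymbol x}\le\gamma^-\le r_1r_2$, these boxes have $r_1r_2\ge\delta w^2$. Consider the convex functions
$$s\mapsto\bigl(\hat\phi_{g,\boldsymbol x}(s)-c_1c_2-c_2r_1s_1-c_1r_2s_2\bigr)/(r_1r_2).$$
By losslessness and (1), a subsequence converges uniformly to a convex polynomial $\Phi$ of degree at most two, with $s_1s_2-1\le\Phi\le s_1s_2$.

Convexity between $(1,-1)$ and $(-1,1)$ forces $\Phi=-1$ at these points and at $0$. The nonnegative function $\Phi-s_1s_2+1$ vanishes at $0$, so $\nabla\Phi(0)=0$. Thus $\Phi+1$ is a positive semidefinite form that vanishes at $(1,-1)$, and $\Phi=-1+\frac\lambda2(s_1+s_2)^2$. Since $\Phi(1,1)\le1$, it follows that $\lambda\le1$.

The corresponding normalization of $p^-_{\boldsymbol x}$ is $-1+\frac12(s_1+s_2)^2$. This dominates $\Phi$, contradicting the assumed failure. The second estimate is symmetric. $\square$

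**Lemma 6** *(i) In every arithmetic, $C_j(c)$ contains points $v_j(c)\pm\Gamma_j^\pm(c)+O(w^3)$.*

*(ii) Under the hypotheses of Lemma 5, $C_j(z)$ contains points $v_j(z)\pm\Gamma_j^\pm(z)+o(w^2)$ for every $z\in\boldsymbol x$.*

*Proof* Let $\Delta$ stand for $O(w^3)$ in case (i), where $z=c$, and for $o(w^2)$ in case (ii). Proceed by induction, treating the lower point; the upper one is symmetric. Choose $y\in C_J(z)$ with
$$y_i=v_i(z)-\Gamma_i^-(z)+\Delta\ \ \text{if }g_i\ge0,\qquad y_i=v_i(z)+\Gamma_i^+(z)+\Delta\ \ \text{if }g_i<0.$$
Let $\boldsymbol x'=\langle c',r'\rangle$ be the smallest box containing $I_J$ and $y$, and set $h:=y-c'$. Since $(\boldsymbol x',\{y\})\subset(B_J,C_J(z))$, the lower endpoint of $C_j(z)$ is at most $\phi_{g,\boldsymbol x'}(y)$. It will be shown that
$$\phi_{g,\boldsymbol x'}(y)\le g(y)-\gamma^-(\boldsymbol x',y)+\Delta.\tag{6}$$

This is immediate for affine $g$. For a UIF $u$, the left side is at most both $u(y)$ and the secant at $y$. The secant equals $u(y)+\frac12u''(c')(r'^2-h^2)+O(w^3)$, which proves (6). For a product in case (ii), use Lemma 5. For a product in case (i), $h=O(w^2)$, so even the convex envelope has gap
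$$r_1'r_2'+h_1h_2-|r_2'h_1+r_1'h_2|=r_1'r_2'+O(w^3)\ge\gamma^-(\boldsymbol x',y)-O(w^3).$$

By Taylor's theorem and Lemma 3 with $\eta=w^2$, the right side of (6) is $v_j(z)-\Gamma_j^-(z)+\Delta$. Since $C_j(z)$ is an interval containing $v_j(z)$, the claim follows. $\square$

### A.2 Establishing the derivative bounds

**Lemma 7** *The relaxations of $\mathscr Q_{\tau,\varepsilon}$ are polynomials that satisfy the derivative bounds of Theorem 1.*

*Proof* Write $B_j=\langle c_j,r_j\rangle$ and $C_j=\langle c_j+h_j,e_j\rangle$. By induction, $h_j$ and $e_j$ are polynomials in $s\in[-1,1]^n$ of degree at most $2^M$. For such a polynomial $P$, let $\|P\|_k$ be the sum of the absolute values of its coefficients of degree $k$. Then
$$\|PP'\|_k\le\sum_{l+l'=k}\|P\|_l\|P'\|_{l'}.$$
Set $\kappa:=3-\tau$. It will be shown that, for $P\in\{h_j,e_j\}$ and $k\ge0$,
$$\text{(a)}\ \ \|P\|_k=O\bigl(r_jw^{\kappa(k-1)_+}\bigr),\qquad\text{(b)}\ \ \|P\|_k=O(w^{a_k}).$$
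Since $a_k$ is nondecreasing in $k$, (b) proves the lemma. Both claims hold for $j\le n$. They also hold for $k=0$, because properness gives $|P(0)|\le r_j=O(w)$.

For $j>n$, Definition 6 gives $r_j\ge\sum_{i\in J}L_ir_i$. Apart from a constant, $P$ is a sum of boundedly many terms of two types.

Terms of the first type are $\alpha h_i$ or $\alpha e_i$, with $|\alpha|\le L_i$. They satisfy (a) because $L_ir_i\le r_j$, and (b) because $L_i=O(1)$.

Terms of the second type are $b\,t_it_{i'}$, where $i,i'\in J$ have positive radii and $t_i:=h_i/r_i$. For a product, $|b|$ is at most the product of the two argument radii. For a UIF, $|b|\le|u''(c_i)|r_i^2$. In both cases,
$$|b|\le r_j,\qquad|b|=O(|r_J|^2),\qquad|b|=O\bigl(w\min\{r_i,r_{i'}\}\bigr).$$
It follows that $|b|=O(w^\kappa r_j)$. For $\kappa=0$, this is the first bound. For $\kappa>0$, it follows from the second bound and $r_j\ge\varepsilon|r_J|^{2-\kappa}$. By induction, $\|t_i\|_l=O(w^{\kappa(l-1)_+})$, so
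$$\|b\,t_it_{i'}\|_k=O\bigl(r_jw^{\kappa+\kappa(k-2)_+}\bigr),$$
which proves (a).

For (b), let $l+l'=k$, and assume by symmetry that $l\le l'$. Then
$$|b|\,\|t_i\|_l\|t_{i'}\|_{l'}=\frac{|b|}{r_{i'}}\|t_i\|_l\|h_{i'}\|_{l'}=O\bigl(w^{1+\kappa(l-1)_++a_{l'}}\bigr).$$
The increment $a_{\nu+1}-a_\nu$ is $1$ for $\nu\le2$, and is $\kappa\le1$ for $\nu\ge3$. The displayed exponent is thus at least $a_{l+l'}$ if $l\le1$. If $l\ge2$, then $l'\ge2$, so all but the first of the $l$ increments from $a_{l'}$ to $a_{l+l'}$ equal $\kappa$. The same conclusion follows. $\square$

### A.3 Establishing the limit on smoothness

A product rule with a nearly optimal gap must be strongly curved in its narrower argument. The rule cannot tell whether that argument is itself curved, and the two curvatures combine into a large fourth derivative. To exploit this, define the factorable functions
$$S(z):=\tfrac12\bigl(z^2+(-z)^2\bigr),$$
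$$F(z):=z_2\bigl(z_1^2+S(z_3)-S(z_4)+S(z_5)-S(z_6)+S(z_7)-S(z_7)\bigr).$$

**Lemma 8** *Let $w^3\le\omega(w)=o(w^2)$. Suppose that an arithmetic gives continuous relaxations of $z^2$, $S$ and $F$, with $E^\pm\le\Gamma^\pm(c)+\omega(w)$ on all sufficiently small cubes in the unit box $[-1,1]^n$. Then, for every sufficiently small $w>0$, there is a cube $\boldsymbol x$ of radius $w$ in $[-1,1]^7$ such that*
$$\sup_{\boldsymbol x}|\phi_{F,\boldsymbol x}-P|\ge10^{-5}\,\frac{w^6}{\omega(w)}$$
*for every polynomial $P$ of degree at most three.*

*Proof* Write $\omega:=\omega(w)$ and $\xi:=56\omega/w^2$, so that $56w\le\xi\to0$. Let $\boldsymbol x$ have center $(\xi,0,\dots,0)$. By (4), $\Gamma^-(c)=2\xi w^2=112\omega$ for $F$. For $z^2$ and $S$, $\Gamma^-(c)=0$ and $\Gamma^+(c)=w^2$. All B-components remain fixed during the proof.

*Step 1: prescribing the input of the product.* Let $\langle m(z),e(z)\rangle$ be the C-interval of $S$ on $\langle0,w\rangle$. The functions $m$ and $e$ are even, by the symmetry of the expression for $S$. The gap bounds give
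$$z^2-\omega\le m-e\le z^2,\qquad w^2\le m+e\le w^2+\omega.$$
Here the second pair uses that $m+e$ is concave and even, so it is smallest at $\pm w$ and largest at $0$. For small $w$, it follows that
$$\mu:=2\bigl(m(w)-m(0)\bigr)\in[\tfrac12w^2,2w^2].$$
Also, $S(z_7)-S(z_7)$ has C-interval $\langle0,2e(z_7)\rangle$. By continuity, its radius takes every value in $[2\omega,w^2]$.

The C-interval of $z_1^2$ contains $z_1^2$, and has radius at most $\frac12w^2+\omega\le w^2$. Its midpoint therefore takes every value $\xi^2+t$ with $|t|\le A:=2\xi w-2w^2$. For each such $t$, one may thus choose $z_1$ and then $z_7$ so that $z_1^2+S(z_7)-S(z_7)$ has C-interval $\langle\xi^2+t,\frac34w^2\rangle$. For this choice, $|z_1^2-\xi^2-t|\le w^2$.

Now let each of the pairs $(z_3,z_4)$ and $(z_5,z_6)$ be either $(w,0)$ or $(0,w)$. In these four configurations, the second factor of $F$ has C-interval
$$\langle\xi^2+t+j\mu,\ \bar e\rangle,\qquad j=1,0,0,-1,$$
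where $\bar e:=\frac34w^2+2e(0)+2e(w)$ depends on neither $t$ nor the configuration.

Let $\Phi(t,y)+\xi^2y$ be the lower endpoint returned by the product rule when its two C-inputs are $\{y\}$ and $\langle\xi^2+t,\bar e\rangle$. Then $\Phi$ is convex on $[-A,A]\times[-w,w]$, and in the four configurations
$$\phi_{F,\boldsymbol x}(z)=\xi^2z_2+\Phi(t+j\mu,z_2).\tag{7}$$

*Step 2: the gap bound forces curvature.* Validity of the rule gives $\Phi(t,y)\le ty$. In a configuration with $j=0$ and $z_2=y$,
$$F(z)=z_1^2y\ge(\xi^2+t)y-w^3.$$
Since $E^-\le113\omega$, (7) gives $\Phi(t,y)\ge ty-114\omega$.

Set $N:=\lfloor A/\mu\rfloor$ and $a:=N\mu$. Then $2\xi w-4w^2\le a\le2\xi w$, so $aw\ge108\omega$. The convex function $\Psi(s_1,s_2):=\Phi(as_1,ws_2)/(aw)$ therefore satisfies
$$s_1s_2-\tfrac{19}{18}\le\Psi\le s_1s_2\quad\text{on }[-1,1]^2.$$
Convexity between $(1,-1)$ and $(-1,1)$ gives $\Psi(0,0)\le-1$. Moreover,
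$$-\tfrac{17}{18}\le\Psi(\tfrac13,\tfrac13)\le\tfrac23\Psi(1,0)+\tfrac13\Psi(-1,1)\le\tfrac23\Psi(1,0)-\tfrac13.$$
Thus $\Psi(1,0)\ge-\frac{11}{12}$, and likewise $\Psi(-1,0)\ge-\frac{11}{12}$. Consequently,
$$\Phi(a,0)-2\Phi(0,0)+\Phi(-a,0)\ge\tfrac16aw.\tag{8}$$

*Step 3: approximation by a cubic limits this curvature.* Let $\delta:=\sup_{\boldsymbol x}|\phi_{F,\boldsymbol x}-P|$. Since $\phi_{F,\boldsymbol x}$ is even in each of $z_3,\dots,z_6$, averaging $P$ over their sign changes does not increase $\delta$. With $z_1,z_2,z_7$ fixed, the averaged polynomial has the form $b_0+\sum_{i=3}^6b_iz_i^2$. Its sum over the four configurations, with signs $+,-,-,+$, is zero. Taking $z_2=0$ in (7) therefore gives
$$D(t):=\Phi(t+\mu,0)-2\Phi(t,0)+\Phi(t-\mu,0)\le4\delta\qquad(|t|\le A-\mu).$$
The left side of (8) equals $\sum_{|k|<N}(N-|k|)D(k\mu)$, and these weights sum to $N^2$. Hence
$$\delta\ge\frac{aw}{24N^2}=\frac{\mu^2w}{24a}\ge\frac{w^4}{192\,\xi}=\frac{w^6}{10752\,\omega}.\qquad\square$$
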